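# Approximate Nash Equilibria in Graphon Mean Field Games from a Single Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphon mean field games replace a stochastic game on a large dense graph by a game with a continuum of agents. In discrete time, Cui & Koeppl (2022) justified this replacement by showing that an equilibrium of the limit is nearly optimal for nearly all agents of the finite game. We give a short, self-contained proof of their theorem. Each agent shares its noise with an independent limiting agent whose graphon index is drawn uniformly from the agent's own cell of the unit interval. One variance bound and one linear recursion then control the average gain from deviating, and Markov's inequality finishes the proof. The argument covers finite and discounted infinite horizons and needs no continuity of the graphon. For finite horizons, it gives an explicit bound that is linear in the cut norm. Convergence of the empirical mean field and near-optimality of the equivalence classes method follow in a few lines each.

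## 1 Introduction

Multi-agent reinforcement learning becomes expensive when agents are numerous, because the joint state space grows exponentially with their number. If each agent has little influence on the others, one can solve a limiting problem instead and hand its solution to the finite population. This practice rests on approximation theorems, which say that agents gain little by departing from the policies they receive. Such theorems are proved again whenever the model changes, so it is useful to know how little their proof requires.

**Mean field games.** For exchangeable agents, the theory begins with Huang et al. (2006) and Lasry & Lions (2007). Saldi et al. (2018) established the approximate Nash property in discrete time, and Yardim et al. (2024) gave explicit upper and lower bounds. Guo & Laurière (2026) present a direct proof for transitions that ignore the mean field, in which case the agents are already independent. For interacting dynamics, a classical device is to drive the particles and independent copies of their limit by the same noise (Sznitman, 1991). See Carmona & Delarue (2018) for its use in games.

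**Mean field systems on graphs.** Caines & Huang (2021) studied graphon mean field games in continuous time. Without control, Bet et al. (2020) and Bayraktar et al. (2023) proved limit theorems for diffusions on dense graphs, and Allmeier & Gast (2024) obtained rates in the cut norm. Our subject is Theorem 3 of Cui & Koeppl (2022). Fabian et al. (2023) extended it to sparser graphs, again by first proving convergence of the empirical mean field. Amini et al. (2026, Theorem 5.4) obtained a version with continuous actions and state-action interactions, assuming Lipschitz policies and a continuity condition on the graphon.

Closest to our approach are Lacker & Soret (2023, Theorem 3.6), for diffusions that interact only through rewards, and Zhou et al. (2024, Theorem 4.9), in discrete time. Both give each agent a uniform random index in its cell and show that the gain from deviating vanishes on average over agents and indices. They allow more general spaces, kernels and deviations than we do. These two theorems give no rate, and because they average over the indices, they do not directly apply to the fixed indices $i/N$ of Cui & Koeppl.

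**Our contribution.** We take the shared noise from Sznitman's method, and the random indices and the averaging over agents from Lacker & Soret. We use the random indices only in the comparison system and leave the finite game unchanged. This shortens the original proof in three ways.

1. The original compares agent $i$ with the limiting agent $i/N$. This requires a Lipschitz graphon and a separate argument for block-wise Lipschitz graphons. Here the comparison rests on an exact identity, equation (9), which holds for every graphon.
2. The original runs two inductions over classes of test functions: a five-term decomposition for the population, then a three-term decomposition for the deviating agent. Here one recursion, equation (10), treats all agents alike. Convergence of the population is not needed as an intermediate theorem.
3. The original selects and intersects sets of well-behaved agents at every time step. Here one set is chosen, at the end.

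Beyond the equivalence of two graphon norms recalled in (1), we use only elementary probability and integration.

## 2 Dense graph mean field games

We work in the model of Cui & Koeppl (2022). Let $\mathcal I=[0,1]$. A graphon is a symmetric measurable function $W\colon\mathcal I^2\to[0,1]$. A graph on $\{1,\dots,N\}$ with adjacency matrix $(\xi_{jk})$ has the step graphon $W_N$, which equals $\xi_{jk}$ on $I_j\times I_k$, where $I_j=(\frac{j-1}N,\frac jN]$ is the *cell* of agent $j$. For a difference $V$ of graphons, let

$$
\|V\|_\square=\sup_{B,B'\subseteq\mathcal I}\Big|\int_{B\times B'}V\Big|,\qquad
\|V\|_{\infty\to1}=\sup_{|g|\le1}\int_{\mathcal I}\Big|\int_{\mathcal I}V(\alpha,\beta)g(\beta)\,d\beta\Big|\,d\alpha ,
$$

with suprema over measurable sets and functions. By Lovász (2012, Lemma 8.11),

$$
\|V\|_\square\le\|V\|_{\infty\to1}\le4\|V\|_\square. \tag{1}
$$

**Assumption 1.** There is a graphon $W$ with $\|W_N-W\|_\square\to0$ as $N\to\infty$.

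**Finite agent graph game.** The state space $\mathcal X$ and the action space $\mathcal U$ are finite, and time ranges over $\mathcal T=\{0,\dots,T-1\}$. We write $\mathcal B_1(\mathcal X)$ for the measures on $\mathcal X$ of mass at most one, and $\|\cdot\|$ for the $\ell_1$ norm of a measure. The set of Markov policies $\Pi=\mathcal P(\mathcal U)^{\mathcal T\times\mathcal X}$ carries the distance

$$
\|\pi-\pi'\|=\max_{t,x}\|\pi_t(\cdot\mid x)-\pi'_t(\cdot\mid x)\|.
$$

Fix an initial law $\mu_0$, and a transition kernel $P$ and a reward $r$ defined on $\mathcal X\times\mathcal U\times\mathcal B_1(\mathcal X)$. Under a profile $\sigma=(\sigma^1,\dots,\sigma^N)\in\Pi^N$, the agents evolve by

$$
X^j_0\sim\mu_0,\qquad U^j_t\sim\sigma^j_t(\cdot\mid X^j_t),\qquad X^j_{t+1}\sim P(\cdot\mid X^j_t,U^j_t,G^j_t), \tag{2}
$$

where $G^j_t=\frac1N\sum_k\xi_{jk}\delta_{X^k_t}$ and each draw uses fresh randomness. Agent $j$ maximizes

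$$
J^N_j(\sigma)=\sum_{t\in\mathcal T}\mathbb E\,r(X^j_t,U^j_t,G^j_t).
$$

We write $(\hat\pi,\sigma^{-i})$ for the profile in which agent $i$ alone switches to $\hat\pi$.

**Definition 1.** The exploitability of $\sigma$ by agent $i$ is

$$
\varepsilon_i(\sigma)=\sup_{\hat\pi\in\Pi}J^N_i(\hat\pi,\sigma^{-i})-J^N_i(\sigma)\ \ge 0.
$$

The profile is an *$(\varepsilon,p)$-Markov-Nash equilibrium* if $\varepsilon_i(\sigma)\le\varepsilon$ for at least $\lfloor(1-p)N\rfloor$ agents.

**Graphon mean field game.** A policy ensemble $\boldsymbol\pi=(\pi^\alpha)_{\alpha\in\mathcal I}$ is a measurable map from $\mathcal I$ to $\Pi$. It generates a mean field $\boldsymbol\mu=\Psi(\boldsymbol\pi)$ through $\mu^\alpha_0=\mu_0$ and

$$
\mathbb G^\alpha_t=\int_{\mathcal I}W(\alpha,\beta)\mu^\beta_t\,d\beta,\qquad
\mu^\alpha_{t+1}=\sum_{x,u}\mu^\alpha_t(x)\,\pi^\alpha_t(u\mid x)\,P(\cdot\mid x,u,\mathbb G^\alpha_t). \tag{3}
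$$

The *limiting agent* with index $\alpha$ and policy $\hat\pi$ follows (2) with $\hat\pi$ in place of $\sigma^j$ and the deterministic $\mathbb G^\alpha_t$ in place of $G^j_t$. Its expected total reward is denoted by $J^{\boldsymbol\mu}_\alpha(\hat\pi)$. When $\hat\pi=\pi^\alpha$, its state at time $t$ has law $\mu^\alpha_t$, by (3).

**Definition 2.** The pair $(\boldsymbol\pi,\boldsymbol\mu)$ with $\boldsymbol\mu=\Psi(\boldsymbol\pi)$ is a *graphon mean field equilibrium* (GMFE) if $\pi^\alpha$ maximizes $J^{\boldsymbol\mu}_\alpha$ for every $\alpha$.

For any ensemble $\boldsymbol\pi$ with $\boldsymbol\mu=\Psi(\boldsymbol\pi)$, the average exploitability in the limit is

$$
\Delta J(\boldsymbol\pi)=\int_{\mathcal I}\Big(\sup_{\hat\pi\in\Pi}J^{\boldsymbol\mu}_\alpha(\hat\pi)-J^{\boldsymbol\mu}_\alpha(\pi^\alpha)\Big)\,d\alpha .
$$

It vanishes at a GMFE. The integrand is measurable because, by continuity, the supremum may be taken over a countable dense set of policies.

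**Remark 1.** In the discounted game, $\mathcal T=\{0,1,\dots\}$ and the reward at time $t$ has weight $\gamma^t$ for some $\gamma\in(0,1)$. Definitions 1 and 2 are unchanged.

## 3 Theoretical analysis

For triples $z=(x,u,g)$ and $z'=(x',u',g')$, let

$$
d(z,z')=\mathbf 1_{(x,u)\ne(x',u')}+\|g-g'\|.
$$

**Assumption 2.** There are constants $L_r,L_P$ such that, for all $z,z'$,

$$
|r(z)-r(z')|\le L_r\,d(z,z'),\qquad \|P(\cdot\mid z)-P(\cdot\mid z')\|\le L_P\,d(z,z').
$$

This is the Lipschitz assumption of Cui & Koeppl without its condition on $W$. Since $d$ is bounded, it implies $|r|\le M_r$ for some $M_r$. Throughout, we set

$$
n=\max(|\mathcal X|,|\mathcal U|),\qquad K=1+5nL_P.
$$

A profile $\sigma$ in the finite game differs from an ensemble $\boldsymbol\pi$ in the limit through the graph, the policies and sampling noise. We collect these errors in

$$
e_N=\|W_N-W\|_{\infty\to1}+\rho(\sigma,\boldsymbol\pi)+\frac1{\sqrt N},\qquad
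\rho(\sigma,\boldsymbol\pi)=\sum_{j=1}^N\int_{I_j}\|\sigma^j-\pi^\alpha\|\,d\alpha .
$$

Our first result holds for each fixed $N$. All proofs are in Appendix A.

**Theorem 1.** *Under Assumption 2 and for finite $T$, every graph on $N$ vertices, graphon $W$, profile $\sigma$ and ensemble $\boldsymbol\pi$ satisfy*

$$
\frac1N\sum_{i=1}^N\varepsilon_i(\sigma)\le\Delta J(\boldsymbol\pi)+C_T\,e_N,\qquad C_T=12\,nL_rT^2K^T. \tag{4}
$$

We have not optimized $C_T$. Exponential growth in the horizon is to be expected even for exchangeable agents (Yardim et al., 2024).

An ensemble can be turned into a profile by sampling it, as Cui & Koeppl do, or by averaging it over cells:

$$
\Gamma_N(\boldsymbol\pi)^j=\pi^{j/N},\qquad \Gamma^{\mathrm{av}}_N(\boldsymbol\pi)^j=N\int_{I_j}\pi^\alpha\,d\alpha .
$$

Call $\boldsymbol\pi$ *a.e. continuous* if each coordinate $\alpha\mapsto\pi^\alpha_t(u\mid x)$ is continuous at almost every point. We can now state the approximate Nash property.

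**Theorem 2.** *Let Assumptions 1 and 2 hold, let $(\boldsymbol\pi,\boldsymbol\mu)$ be a GMFE of the finite horizon or the discounted game, and let $\varepsilon,p>0$.*

*(a) If $\boldsymbol\pi$ is a.e. continuous, then $\Gamma_N(\boldsymbol\pi)$ is an $(\varepsilon,p)$-Markov-Nash equilibrium for all sufficiently large $N$.*

*(b) The same holds for $\Gamma^{\mathrm{av}}_N(\boldsymbol\pi)$ with no continuity condition.*

Part (a) contains Theorem 3 of Cui & Koeppl, including its block-wise Lipschitz and discounted variants. Indeed, their ensembles are Lipschitz apart from finitely many discontinuities, and hence a.e. continuous.

Their hypothesis also yields a rate. Suppose $\boldsymbol\pi$ is $L_\pi$-Lipschitz on each interval of $\mathcal I\setminus D_\pi$, with $D_\pi$ finite. At most $|D_\pi|$ cells meet $D_\pi$, so

$$
\rho(\Gamma_N(\boldsymbol\pi),\boldsymbol\pi)\le\frac{L_\pi+2|D_\pi|}{N}. \tag{5}
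$$

For such a GMFE and finite $T$, the average exploitability is therefore $\mathcal O(\|W_N-W\|_\square+N^{-1/2})$.

Although Theorem 2 does not rely on it, the same coupling gives convergence of the population. For measurable $f\colon\mathcal X\times\mathcal I\to[-1,1]$, write

$$
\boldsymbol\mu^N_t(f)=\sum_j\int_{I_j}f(X^j_t,\alpha)\,d\alpha,\qquad
\boldsymbol\mu_t(f)=\int_{\mathcal I}\sum_xf(x,\alpha)\mu^\alpha_t(x)\,d\alpha .
$$

**Proposition 1.** *In the setting of Theorem 1, let $\boldsymbol\mu=\Psi(\boldsymbol\pi)$. Under $\sigma$ and under every unilateral deviation from $\sigma$,*

$$
\mathbb E\,|\boldsymbol\mu^N_t(f)-\boldsymbol\mu_t(f)|\le16\,nTK^T e_N\qquad\text{for all }t\in\mathcal T.
$$

Together with (5), this recovers Theorem 2 of Cui & Koeppl and its $\mathcal O(N^{-1/2})$ rate. Like their proof, ours uses the Lipschitz property of $P$.

## 4 Learning graphon mean field equilibria

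Theorem 1 does not require an exact equilibrium. It applies to the output of any learning scheme, at the price of that output's average exploitability $\Delta J$.

It also covers the *equivalence classes method* of Cui & Koeppl. Partition $\mathcal I$ into intervals $B_1,\dots,B_M$ of length at most $h$, with representatives $\alpha_m\in B_m$. A solution of the method is a pair $(\boldsymbol\pi,\boldsymbol\mu)$, constant on each class, with two properties:

- At each representative, $\boldsymbol\mu$ follows (3) with $\mathbb G^{\alpha_m}_t$ replaced by the quadrature $\sum_l|B_l|\,W(\alpha_m,\alpha_l)\mu^{\alpha_l}_t$.
- Each $\pi^{\alpha_m}$ is optimal against this quadrature, or alternatively against the exact integral $\int W(\alpha_m,\beta)\mu^\beta_t\,d\beta$.

With the first choice, a solution is simply a GMFE of a step graphon. Since Theorem 1 allows discontinuous graphons, Theorem 5 of Cui & Koeppl follows with no further induction.

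**Theorem 3.** *Let Assumptions 1 and 2 hold, let $T$ be finite, and fix $L_W,\varepsilon,p>0$. There is $h_0>0$ with the following property. If $h\le h_0$ and $W$ is $L_W$-Lipschitz in each variable on every rectangle $B_m\times B_l$, then for every solution of the method, $\Gamma_N(\boldsymbol\pi)$ is an $(\varepsilon,p)$-Markov-Nash equilibrium for all sufficiently large $N$.*

The condition on $W$ holds for Lipschitz graphons. It also holds for block-wise Lipschitz graphons when each class lies within one block.

## 5 Conclusion

The approximate Nash property of discrete-time graphon mean field equilibria follows from a variance bound, a linear recursion and Markov's inequality. Drawing the indices of the comparison agents at random removes the need for a regular graphon, and regularity of the policy serves only to justify evaluating it at the points $i/N$. Existence of equilibria and convergence of learning iterations are separate results of Cui & Koeppl, which we have neither used nor reproved.

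## A Appendix

### A.1 Theoretical details

We construct the coupling and state its two properties here. The proofs follow in Appendix A.2. Fix the data of Theorem 1 and let $\boldsymbol\mu=\Psi(\boldsymbol\pi)$. A bar denotes an average over agents, as in $\bar b=\frac1N\sum_jb_j$.

**Shared noise.** Order the sets $\mathcal X$ and $\mathcal U$. For a distribution $q$ on either set and $\omega\in(0,1)$, let $S(q,\omega)$ be the first element at which the cumulative sum of $q$ reaches $\omega$. If $\omega$ is uniform, then $S(q,\omega)$ has law $q$. Moreover, $S(q,\omega)\ne S(q',\omega)$ forces $\omega$ to lie between two corresponding cumulative sums of $q$ and $q'$. There are at most $n$ such intervals, each of length at most $\|q-q'\|$, so

$$
\mathbb P\big(S(q,\omega)\ne S(q',\omega)\big)\le n\|q-q'\|. \tag{6}
$$

**Agents and their shadows.** Take mutually independent variables

$$
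A_j\sim\mathrm{Unif}(I_j),\qquad X^j_0\sim\mu_0,\qquad \zeta^j_t,\ \eta^j_t\sim\mathrm{Unif}(0,1).
$$

Agent $j$ and its *shadow* start from the same state $\tilde X^j_0=X^j_0$ and evolve by

$$
\begin{aligned}
U^j_t&=S\big(\sigma^j_t(\cdot\mid X^j_t),\zeta^j_t\big), & Z^j_t&=(X^j_t,U^j_t,G^j_t), & X^j_{t+1}&=S\big(P(\cdot\mid Z^j_t),\eta^j_t\big),\\
\tilde U^j_t&=S\big(\pi^{A_j}_t(\cdot\mid\tilde X^j_t),\zeta^j_t\big), & \tilde Z^j_t&=(\tilde X^j_t,\tilde U^j_t,\mathbb G^{A_j}_t), & \tilde X^j_{t+1}&=S\big(P(\cdot\mid\tilde Z^j_t),\eta^j_t\big).
\end{aligned} \tag{7}
$$

The first line realizes the finite game (2) and does not involve the indices $A_j$. Given $A_j=\alpha$, the second line realizes the limiting agent $\alpha$.

If agent $i$ deviates to $\hat\pi$, its shadow deviates too: we replace both $\sigma^i$ and $\pi^{A_i}$ by $\hat\pi$ in (7), and keep the fields $\mathbb G^\alpha_t$ fixed. Let $Y^j_t$ be the value of $\tilde X^j_t$ when nobody deviates. Each shadow uses only its own index, initial state and noise. Hence $Y^1_t,\dots,Y^N_t$ are independent, and under a deviation of agent $i$ we still have $\tilde X^j_t=Y^j_t$ for all $j\ne i$.

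Finally, define

$$
H^j_t=\frac1N\sum_k\xi_{jk}\delta_{Y^k_t},\qquad
b_j=n\,\mathbb E\|\sigma^j-\pi^{A_j}\|+\sum_{t\in\mathcal T}\mathbb E\|H^j_t-\mathbb G^{A_j}_t\|+\frac2N. \tag{8}
$$

The numbers $b_j$ involve neither the interacting system nor a deviation. The first lemma says that they are small on average.

**Lemma A.1.** *We have $\bar b\le3nT e_N$.*

The second says that they control the distance between every agent and its shadow.

**Lemma A.2.** *With no deviation, or under any unilateral deviation, all $j$ and $t\in\mathcal T$ satisfy*

$$
D^j_t:=\mathbb E\,d(Z^j_t,\tilde Z^j_t)\le K^t(b_j+\bar b).
$$

### A.2 Proofs

#### A.2.1 Proof of Lemma A.1

The state $Y^k_t$ has law $N\int_{I_k}\mu^\beta_t\,d\beta$. Therefore

$$
\mathbb EH^j_t=\int_{\mathcal I}W_N(\alpha,\beta)\mu^\beta_t\,d\beta\qquad\text{for every }\alpha\in I_j. \tag{9}
$$

Since $A_j$ is uniform on $I_j$, it follows that

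$$
\frac1N\sum_j\mathbb E\big\|\mathbb EH^j_t-\mathbb G^{A_j}_t\big\|
=\sum_x\int_{\mathcal I}\Big|\int_{\mathcal I}(W_N-W)(\alpha,\beta)\,\mu^\beta_t(x)\,d\beta\Big|\,d\alpha
\le n\|W_N-W\|_{\infty\to1}.
$$

Each coordinate of $H^j_t$ is an average of $N$ independent variables in $[0,1]$, so its variance is at most $1/N$. Thus $\mathbb E\|H^j_t-\mathbb EH^j_t\|\le n/\sqrt N$. Averaging (8) over $j$ now gives

$$
\bar b\le n\rho(\sigma,\boldsymbol\pi)+nT\Big(\|W_N-W\|_{\infty\to1}+\frac1{\sqrt N}\Big)+\frac2N\le3nTe_N. \qquad\blacksquare
$$

#### A.2.2 Proof of Lemma A.2

Let $s^j_t=\mathbb P(X^j_t\ne\tilde X^j_t)$. The noise $\zeta^j_t$ is independent of $(A_j,X^j_t,\tilde X^j_t)$. Applying (6) on the event that the two states agree gives

$$
\mathbb P\big((X^j_t,U^j_t)\ne(\tilde X^j_t,\tilde U^j_t)\big)\le s^j_t+n\,\mathbb E\|\sigma^j-\pi^{A_j}\|.
$$

This also holds for a deviating agent, whose action equals its shadow's on that event. Next, $\tilde X^k_t=Y^k_t$ for all but at most one $k$, so

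$$
\mathbb E\|G^j_t-H^j_t\|\le\frac2N\sum_k\mathbb P(X^k_t\ne Y^k_t)\le2\bar s_t+\frac2N .
$$

These two bounds, the triangle inequality and (8) give the first inequality in

$$
D^j_t\le s^j_t+2\bar s_t+b_j,\qquad s^j_{t+1}\le nL_PD^j_t. \tag{10}
$$

The second follows from (6) and Assumption 2, because $\eta^j_t$ is independent of $(Z^j_t,\tilde Z^j_t)$. We conclude by induction on $t$.

**Initial case.** All $s^j_0$ vanish, so $D^j_0\le b_j$.

**Induction step.** If the claim holds at time $t$ for all $j$, then $\bar D_t\le2K^t\bar b$. By (10),

$$
D^j_{t+1}\le nL_P(D^j_t+2\bar D_t)+b_j\le nL_PK^t(b_j+5\bar b)+b_j\le K^{t+1}(b_j+\bar b). \qquad\blacksquare
$$

#### A.2.3 Proof of Theorem 1

Let $c=L_rTK^T$. By Assumption 2 and Lemma A.2, whether or not agent $i$ deviates,

$$
\Big|\sum_{t\in\mathcal T}\mathbb E\,r(Z^i_t)-\sum_{t\in\mathcal T}\mathbb E\,r(\tilde Z^i_t)\Big|\le L_r\sum_{t\in\mathcal T}D^i_t\le c\,(b_i+\bar b). \tag{11}
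$$

Using this once with the deviation $\hat\pi$ and once with no deviation, we obtain

$$
J^N_i(\hat\pi,\sigma^{-i})-J^N_i(\sigma)\le\mathbb E\big[J^{\boldsymbol\mu}_{A_i}(\hat\pi)-J^{\boldsymbol\mu}_{A_i}(\pi^{A_i})\big]+2c\,(b_i+\bar b).
$$

The last term does not depend on $\hat\pi$. Take the supremum over $\hat\pi$, bound the supremum of the expectation by the expectation of the supremum, and average over $i$. Since $A_i$ is uniform on $I_i$, this gives

$$
\frac1N\sum_i\varepsilon_i(\sigma)\le\Delta J(\boldsymbol\pi)+4c\,\bar b .
$$

Lemma A.1 now yields (4). $\blacksquare$

#### A.2.4 Proof of Theorem 2

Let $\sigma$ be the profile in question. It suffices to show that $\frac1N\sum_i\varepsilon_i(\sigma)\to0$. Indeed, the $\varepsilon_i(\sigma)$ are nonnegative, so once their average is at most $\varepsilon p$, Markov's inequality shows that at most $pN$ of them exceed $\varepsilon$.

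**Finite horizon.** In case (a), dominated convergence gives

$$
\rho(\sigma,\boldsymbol\pi)=\int_{\mathcal I}\|\pi^{\lceil N\alpha\rceil/N}-\pi^\alpha\|\,d\alpha\to0.
$$

In case (b), averaging over cells is a contraction of $L_1(\mathcal I)$ that converges to the identity on continuous functions, and hence on all of $L_1(\mathcal I)$. Applied to the finitely many coordinates of $\boldsymbol\pi$, this again gives $\rho(\sigma,\boldsymbol\pi)\to0$.

In both cases $e_N\to0$ by Assumption 1 and (1). As $\Delta J(\boldsymbol\pi)=0$, Theorem 1 proves the claim.

**Discounted horizon.** Run (7) for all times. Fix a finite $T$, and define the policy distance, $b_j$ and $e_N$ using only the times $t<T$. The lemmas make no use of optimality, so they hold for these times. Therefore (11) holds for the full discounted sums after adding $2M_r\gamma^T/(1-\gamma)$ to its bound. The remainder of Appendix A.2.3 gives

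$$
\frac1N\sum_i\varepsilon_i(\sigma)\le C_Te_N+\frac{4M_r\gamma^T}{1-\gamma}.
$$

Let $N\to\infty$ and then $T\to\infty$. $\blacksquare$

#### A.2.5 Proof of Proposition 1

Let $F=\frac1N\sum_jf(X^j_t,A_j)$ and $F'=\frac1N\sum_jf(Y^j_t,A_j)$. The indices are independent of the finite game. Given $X^1_t,\dots,X^N_t$, the variable $F$ is thus an average of independent terms in $[-1,1]$, and its conditional mean is $\boldsymbol\mu^N_t(f)$. Likewise, $F'$ is an average of independent terms in $[-1,1]$, and its mean is $\boldsymbol\mu_t(f)$. The variance bound gives

$$
\mathbb E|F-\boldsymbol\mu^N_t(f)|+\mathbb E|F'-\boldsymbol\mu_t(f)|\le\frac2{\sqrt N}.
$$

By the two lemmas,

$$
\mathbb E|F-F'|\le2\bar D_t+\frac2N\le12\,nTK^Te_N+\frac2N .
$$

Adding these bounds proves the claim. $\blacksquare$

#### A.2.6 Proof of Theorem 3

Let $W^h$ be the graphon equal to $W(\alpha_m,\alpha_l)$ on $B_m\times B_l$, so that $|W-W^h|\le2L_Wh$. The quadrature is exactly the integral in (3) for $W^h$. Hence $\boldsymbol\mu$ is the mean field generated by $\boldsymbol\pi$ in the game with graphon $W^h$.

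If the policies are optimal against the quadrature, then $\Delta J(\boldsymbol\pi)=0$ in that game. Otherwise they are optimal against fields within $L_Wh$ of the quadrature. Written as a sum over state-action paths, the limiting objective is a finite sum of products of bounded Lipschitz functions of the fields. It is therefore Lipschitz in the fields, uniformly in the policy. In either case $\Delta J(\boldsymbol\pi)\le C'L_Wh$, where $C'$ depends only on $n$, $T$, $r$ and $P$.

Apply Theorem 1 with the graphon $W^h$. Since $\|W_N-W^h\|_{\infty\to1}\le\|W_N-W\|_{\infty\to1}+2L_Wh$, Assumption 1 together with (1) and (5) gives

$$
\limsup_{N\to\infty}\frac1N\sum_i\varepsilon_i(\Gamma_N(\boldsymbol\pi))\le(C'+2C_T)L_Wh .
$$

Choose $h_0$ so that the right side is less than $\varepsilon p$ for $h\le h_0$, and apply Markov's inequality. $\blacksquare$
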